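# Admissibility of Efficient Estimators of a Single Coefficient in Models with Parameter-Dependent Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the support of the data depends on parameters and covariates, the posterior mean attains the local asymptotic minmax bound for squared error. We ask whether, as an estimator of one coefficient, it can nevertheless be improved at every local parameter value. In regular models this is impossible. Here the answer depends on the covariate design. With sufficiently rich covariates, the posterior mean is admissible exactly when the boundary has at most two parameters. In a saturated design, the estimator of a combination of $N$ cell boundaries is admissible exactly when $N\le3$, or $N=4$ and maximum likelihood is asymptotically unbiased for that combination. We classify all other designs outside a null set. The main step is an inadmissibility theorem for one coordinate of a location vector that allows an indefinite matrix of third moments. Its proof uses dispersive estimates.

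## 1 Introduction

This paper concerns the estimation of a single coefficient in auction, search and frontier models, where the lower end of the support of the outcome moves with parameters and covariates. Hirano and Porter (2003) showed that Bayes estimators are locally asymptotically minmax in these models, and that maximum likelihood generally is not. They noted in passing that other estimators might attain the same minmax risk with a different risk function. We determine when such estimators exist.

Other work on these models has obtained limit distributions (Chernozhukov and Hong (2004)), design criteria (Lin, Martin, and Yang (2019)), finite-sample rates (Yi and Neykov (2021)) and optimal tests (Shimizu and Otsu (2024)). To our knowledge, none of it asks whether the efficient estimator of a coefficient can be dominated.

Our criterion is admissibility in the limit experiment under squared error. In a regular model, an efficient estimator of a scalar has this property however many nuisance parameters there are, and so is asymptotically unique (Hájek (1972)). Stein's effect appears there only when the loss involves three or more coordinates.

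We find that models with parameter-dependent support behave differently. In the procurement auction example of Hirano and Porter, which has two covariates, the posterior mean of each coefficient is admissible. With a third covariate, each is inadmissible. The efficient estimator of a difference in differences of four cell boundaries is admissible only if the cells satisfy an exact balance condition. In some designs, the risk at a chosen point can be cut to an arbitrarily small fraction of the minmax bound while staying below the bound at all local parameter values.

The closest earlier work is on location families. The best invariant estimator of a location vector is typically admissible in dimensions one and two and inadmissible beyond (James and Stein (1961), Brown (1966)). For one coordinate of a $k$-dimensional location vector, Stein conjectured admissibility for $k\le3$ and inadmissibility for $k\ge4$. Portnoy (1975) gave supporting examples. Berger (1976a, 1976b) proved results in both directions, with a structural condition on third moments for inadmissibility; see also Brown (1979).

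As far as we know, these inadmissibility arguments need the third-moment form to be definite on a three-dimensional subspace. That fails for a difference in differences. We show that rank three is enough, whatever the signature. In particular, Stein's inadmissibility conjecture holds whenever all moments are finite and this form is nonsingular.

We also use two older mechanisms, for which we give short proofs. One is the use of ancillary weights, as in Brown (1990). The other is the effect of one nuisance parameter on two estimated coordinates, as in Berger (1976c). Our contributions are the indefinite case and the classification of covariate designs.

Section 2 treats saturated designs and explains the difficulty. Section 3 describes the general limit experiment and states the theorem for location families. Section 4 gives the classification, and Section 5 concludes. Proofs are in the appendices.

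## 2 Saturated Model

### 2.1 Estimation

Suppose the covariate takes $k$ values and each cell has its own boundary parameter. The limit experiment of Hirano and Porter is then
$$W_j=u_j+\lambda_jZ_j,\qquad j=1,\dots,k,$$
where the $Z_j$ are independent standard exponentials. Here $1/\lambda_j$ is the probability of cell $j$ times the density of the outcome at its boundary. The maximum likelihood estimator of $b'u$ is $b'W$, with bias $\sum b_j\lambda_j$. The flat-prior Bayes estimator removes this bias.

**Theorem 1** *Let $b$ have $N\ge1$ nonzero entries. The estimator $\sum b_j(W_j-\lambda_j)$ is admissible for $b'u$ if and only if $N\le3$, or $N=4$ and $\sum b_j\lambda_j=0$.*

For the difference in differences $u_1-u_2-u_3+u_4$, the condition is $\lambda_1+\lambda_4=\lambda_2+\lambda_3$.

### 2.2 Source of the Improvement

The following heuristic is not used in the proofs. Rescale so that $\lambda_j=1$, which turns $b_j$ into $\beta_j=b_j\lambda_j$. Adding a slowly varying correction $h(W)$ changes the risk by about
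$$2\sum_j\beta_j(\partial_j+\partial_j^2)h+h^2 .$$
Treat the direction $\beta$ as time, and let $Q$ be the form $\sum\beta_j\xi_j^2$ restricted to $\beta^\perp$. We then need a nonzero global solution of
$$\partial_th+Q(\partial)h+\tfrac12h^2\le0. \tag{1}$$
The rank of $Q$ is $N-1$, falling to $N-2$ when $\sum\beta_j=0$.

If $Q$ is definite, (1) is the inequality associated with the nonlinear heat equation of Fujita (1966), and three space dimensions are what is needed. For an unbalanced difference in differences, $Q(\partial)$ is instead the wave operator in three variables. There is no maximum principle, and the linear equation is ill-posed in both time directions. We will solve it forward in time for some frequencies and backward for the others. The curvature of the cone separating the two sets of frequencies supplies the necessary decay.

## 3 Limit Experiments with General Covariates

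### 3.1 The Poisson Experiment

Let $(y_i,x_i)$ be i.i.d. with conditional density $f(y|x,\theta,\gamma)\mathbf 1\{y\ge g(x,\theta)\}$, where $\theta\in\mathbb R^k$. Fix an interior point $(\theta_0,\gamma_0)$ and localize by $\theta=\theta_0+u/n$. With $\dot g=\nabla_\theta g(x,\theta_0)$, define the *design measure* on the unit sphere by
$$\mu(B)=E\big[f(g(x,\theta_0)|x,\theta_0,\gamma_0)\,|\dot g|\,\mathbf 1\{\dot g/|\dot g|\in B\}\big].$$
We assume, as the conditions of Hirano and Porter imply, that $\mu$ is finite and that its support $\mathcal A$ spans $\mathbb R^k$. Put $c=\int a\,\mu(da)$.

The limiting likelihood ratios in their Theorem 2 are those of a Poisson process $\{(a_i,w_i)\}$ with intensity
$$\mathbf 1\{w\ge a'u\}\,\mu(da)\,dw,$$
observed together with an independent normal vector for $\gamma$; compare Chernozhukov and Hong (2004). At a fixed local value of $\gamma$ the normal vector is only a randomization. It has no effect on admissibility for $b'u$, and we drop it.

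The flat-prior posterior has density proportional to $e^{c'v}$ on the polyhedron
$$\mathcal P=\{v:a_i'v\le w_i\text{ for all }i\}.$$
Let $T$ and $\Sigma$ be its mean and covariance matrix. The Bayes estimator $b'T$ is the best equivariant estimator of $b'u$. It has constant risk and is minmax.

The data are equivalent to $(T,\omega)$, where $\omega=\{(a_i,w_i-a_i'T)\}$ collects the residuals. By equivariance and Lemma 6 below,
$$T=u+X,\quad\text{the law of }(X,\omega)\text{ is free of }u,\quad E[X|\omega]=0,\quad E[XX'|\omega]=\Sigma, \tag{2}$$
and $X$ has finite moments of all orders.

### 3.2 An Inadmissibility Theorem for Location Families

Consider any experiment of the form (2) in which $b'X$ is not almost surely zero. Let $V$ be the smallest linear subspace that almost surely contains $\Sigma b$, and put $r=\dim V\ge1$. For bounded $\phi(\omega)$ define
$$Q_\phi(\xi)=E[\phi(\omega)\,b'X\,(\xi'X)^2].$$
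Let $d$ be the largest rank of $Q_\phi$ on $V^\perp$ as $\phi$ varies.

**Theorem 2** *Suppose $X$ has finite moments of all orders and $2r+d\ge5$. Then some estimator*
$$b'T+\sum_{l=1}^3\phi_l(\omega)h_l(T)$$
*has strictly smaller risk than $b'T$ at every $u$. The $h_l$ are bounded and smooth. The $\phi_l$ are bounded continuous functions of the conditional second and third moments of $X$.*

Without an ancillary statistic, $r=1$. The condition then says that the third-moment form has rank at least three, with no restriction on its signature.

## 4 Admissibility of Bayes Estimators

Take the finest decomposition $\mathbb R^k=L_1\oplus\dots\oplus L_J$ such that $\mathcal A\subset\bigcup L_j$, and call the $L_j$ *blocks*. To find it, choose a basis from $\mathcal A$ and join two basis vectors whenever some $a\in\mathcal A$ has nonzero coordinates on both. The blocks are the spans of the connected components. Different blocks give independent experiments with separate parameters.

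Fix $b\ne0$ and write $b=\sum b^j$ with $b^j\in L_j$. A block is *relevant* if $b^j\ne0$. It is *free* if it contains only one point $a_j$ of $\mathcal A$, and *overidentified* otherwise. For a relevant free block define $\beta_j$ by $b^j=\beta_j\,\mu(\{a_j\})\,a_j$. Let

- $K$ be the total dimension of the relevant overidentified blocks;
- $N$ be the number of relevant free blocks;
- $N^*=N-1$ if $N\ge1$ and $\sum\beta_j=0$, and $N^*=N$ otherwise.

**Assumption 1** *In each relevant overidentified block $L_j$, no nonzero $\xi\in L_j$ makes $\xi'\Sigma b^j$ almost surely constant.*

The next two theorems give the classification.

**Theorem 3** *The estimator $b'T$ is admissible, and is therefore the only minmax estimator of $b'u$, in each of the cases*
$$K=0,\ N^*\le3;\qquad K=1,\ N^*\le1;\qquad K=2,\ N^*=0 .$$
*In every other case, under Assumption 1, some estimator has strictly smaller risk at every $u$.*

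Assumption 1 is vacuous in saturated designs, and it rarely fails in others.

**Theorem 4** *A relevant overidentified block of dimension $m$ satisfies the requirement of Assumption 1 in each of the following cases:*

*(a) $m=1$;*

*(b) $m\ge2$ and the block contains $8(m+1)$ points of $\mathcal A$, any $m$ of which are linearly independent;*

*(c) $c$ lies outside a Lebesgue null set that depends only on $\mathcal A$ and $b$.*

For a discrete design, (c) covers almost every choice of cell weights.

**Example: Procurement Auction.** In the exponential-cost auction of Hirano and Porter, let the mean cost be $1+x'\theta$, with $x$ uniform on $[0,1]^k$ and $k\ge2$. The gradient of the lowest possible bid is proportional to $x$. So there is one block, and (b) applies. For every $b\neq0$, the Bayes estimator is admissible if $k=2$ and inadmissible if $k\ge3$.

**Example: Two Binary Covariates.** Let $\dot g=(1,x_1,x_2)$ with $x_1,x_2\in\{-1,1\}$. There is one block, of dimension three. The Bayes estimator of either slope is thus inadmissible for almost all cell weights.

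Equal weights are an exception. Given the intercept, the posterior of the slopes is then uniform on a rectangle whose center does not depend on the intercept. Lemma 9, applied with the intercept error as $X_3$, shows that each slope estimator is admissible. So Assumption 1 cannot be dropped.

The gain from leaving the Bayes estimator need not be small.

**Theorem 5** *Let $\mu$ put unit mass on each of the $2k$ signed coordinate vectors, and let $b=(1,\dots,1)'$. For every $\eta>0$ and all sufficiently large $k$, some estimator of $b'u$ has risk below the minmax bound at every $u$, and below $\eta$ times that bound at $u=0$.*

**Remarks:** The improvement in Theorem 3 carries over to the original model under Assumptions 1–8 of Hirano and Porter. Let $\tilde\theta_n$ be the posterior mean, and let $M_n$ collect the second and third central posterior moments of $n\theta$.

Their Lemmas 11 and 11′ give finite-dimensional convergence of posterior expected loss along local sequences. Apply them to the loss $|\cdot|^6$, whose translates span a space containing all polynomials of degree at most three. This shows that $(n(\tilde\theta_n-\theta_0),M_n)$ converges in law to its counterpart in the limit experiment. Their Lemma 9 gives tails that decay faster than any power, so risks converge as well. Hence
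$$b'\tilde\theta_n+\frac1n\sum_l\phi_l(M_n)\,h_l\big(n(\tilde\theta_n-\theta_0)\big)$$
has smaller limiting risk than $b'\tilde\theta_n$ at every $u$. As with James–Stein shrinkage, the point $\theta_0$ is chosen in advance. In the admissible cases, the asymptotic representation theorem rules out improvement by any sequence of estimators with limit laws.

## 5 Conclusion

With parameter-dependent support, the minmax bound usually does not single out an estimator, even for one coefficient. Uniqueness is confined to the cases in Theorem 3 and to exceptional designs where Assumption 1 fails.

We have not classified those exceptional designs, and we have treated only squared error. The estimator of Theorem 2 is defined by a convergent iteration, and we make no claim about the size of its gain when $k$ is small.

## A The Posterior in the Poisson Experiment

Throughout the appendices, $C$ denotes a positive constant that may change from line to line, and $\langle z\rangle=1+|z|$.

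Call a finite set $\mathcal A_0\subset\mathcal A$ *confining* if every $v\ne0$ satisfies either $c'v<0$ or $a'v>0$ for some $a\in\mathcal A_0$. If $v\neq0$ and $a'v\le0$ on all of $\mathcal A$, then $c'v<0$. So confining sets exist, by compactness of the sphere. For a confining set, compactness also gives $\eta>0$ with
$$c'v+2\eta|v|\le C\max_{a\in\mathcal A_0}(a'v)_+\quad\text{for all }v. \tag{3}$$
After decreasing $\eta$, this remains true when each $a$ is moved within a small neighborhood.

**Lemma 6** *$X$ has finite moments of all orders. Given $\omega$, the law of $-X$ is the posterior centered at its mean. The law of the data is continuous in $u$ in total variation.*

PROOF: Take $u=0$. In each of the neighborhoods just mentioned, take the point with the smallest $w_i$, and let $w^*$ be the largest of these values. Let $w_*=\min_iw_i$.

On $\mathcal P$ we have $e^{c'v}\le e^{Cw^*-2\eta|v|}$, and $\mathcal P$ contains the ball of radius $w_*$ about zero. So the posterior mean of $e^{\eta|v|}$ is at most $Ce^{Cw^*}w_*^{-k}$. Jensen's inequality gives $\eta|T|\le C+Cw^*-k\log w_*$, and the right side has all moments.

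On the event $\{0,v\in\mathcal P\}$, the likelihood ratio of $v$ to $0$ is $e^{c'v}$. Put $I=\int_{\mathcal P}e^{c'v}dv$. Changing measure and then translating the data by $-v$ gives, for $H\ge0$,
$$E_0\big[H(v-T,\omega)e^{c'v}\mathbf 1_{\mathcal P}(v)/I\big]=E_0\big[H(-T,\omega)e^{-c'v}\mathbf 1_{\mathcal P}(-v)/I\big].$$
Integrating over $v$ proves the second claim. Finally, the total variation distance between the laws at $u$ and $\tilde u$ is at most $\int|a'(u-\tilde u)|\,\mu(da)$. □

**Lemma 7** *Suppose $\xi'\Sigma b=\kappa$ almost surely. Let $\{a_j\}$ be confining, and suppose $\mathcal P(w)=\{v:a_j'v\le w_j\text{ for all }j\}$ has nonempty interior. Then $\xi'v$ and $b'v$ have covariance $\kappa$ under the law proportional to $e^{c'v}$ on $\mathcal P(w)$.*

PROOF: Translate so that all $w_j>0$, and take $u=0$. For each large $n$, there is positive probability that the process has one point within $1/n$ of each $(a_j,w_j)$ and no other point of height at most $n$. Choose such a realization with $\xi'\Sigma b=\kappa$. The indicators of the resulting polyhedra converge almost everywhere to that of $\mathcal P(w)$. By (3), dominated convergence applies to the moments. □

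**PROOF of Theorem 4:** We work inside one block, so $m=k$. Suppose $\xi'\Sigma b=\kappa$ almost surely for some $\xi\ne0$.

**(a)** Here $\mathcal P(w)$ is an interval of arbitrary length. The posterior variance is positive and tends to zero with the length. This contradicts Lemma 7.

**(b)** Choose $e$ such that $a'e>0$ for $4(k+1)$ of the given points. Choose $e^*$ so that their ratios $a'e^*/a'e$ are distinct. Split these points into consecutive groups $\mathcal C_1,\dots,\mathcal C_4$ of size $k+1$, using thresholds $s_1<s_2<s_3$ for the ratio. Put $v_1=0$ and $v_{i+1}=v_i+e^*-s_ie$. Then
$$a'v_i>a'v_j\qquad\text{for } a\in\mathcal C_i,\ j\ne i.$$

These inequalities survive small perturbations of the $v_i$. We may therefore assume that the four points $(x_i,y_i)=(\xi'v_i,b'v_i)$ lie on no curve $(x-\bar x)(y-\bar y)=\kappa$. Indeed, if $\xi$ and $b$ are linearly independent it suffices that $\det[1,x_i,y_i,x_iy_i]\ne0$. If they are proportional it suffices that the $x_i$ be distinct.

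Set $w_a=a'v_i$ for $a\in\mathcal C_i$. Add further directions to obtain a confining set, with their constraints slack at all four points. Then exactly the constraints of $\mathcal C_i$ are tight at $v_i$, and $v_1-\epsilon e$ is an interior point for small $\epsilon>0$.

Write $x=\xi'v$, $y=b'v$ and $M_F=\int_{\mathcal P(w)}Fe^{c'v}dv$. By Lemma 7, near this $w$,
$$M_1M_{xy}-M_xM_y=\kappa M_1^2. \tag{4}$$

Label $\mathcal C_i$ as $a_0,\dots,a_k$. For $S\subsetneq\{1,\dots,k\}$, the mixed derivative of $M_F$ in $(w_j)_{j\in S}$ is a constant times the integral of $Fe^{c'v}$ over the face where these constraints are tight. It is continuous near $w$, because no other constraint is tight on the whole affine subspace that they define.

The derivative in all of $w_1,\dots,w_k$ behaves differently. It equals $F(v_i)e^{c'v_i}/|\det(a_1,\dots,a_k)|$ when $w_0$ is slightly above $a_0'v_i$, and zero when $w_0$ is slightly below. Apply $\partial_{w_1}\cdots\partial_{w_k}$ to (4) and take the jump in $w_0$:
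$$M_{xy}+x_iy_iM_1-x_iM_y-y_iM_x=2\kappa M_1 .$$
With $\bar x=M_x/M_1$ and $\bar y=M_y/M_1$, this and (4) give $(x_i-\bar x)(y_i-\bar y)=\kappa$ for all four $i$. That is a contradiction.

**(c)** By (a) we may take $k\ge2$. The graph description of blocks shows that some finite confining set $\mathcal A_0$ spans $\mathbb R^k$ and itself forms a single block. Being confining is an open condition on $c$, so countably many such sets cover all possible $c$. Fix one of them.

Below, *generic* means outside the zero set of a nonzero polynomial in $c$ that does not depend on $\xi$ or $\kappa$. Only finitely many such polynomials are used.

*Step 1.* Let $D$ index a spanning subset of $\mathcal A_0$ with $k+1$ elements, and let $\sum_{l\in D}t_la_l=0$ be its linear dependence. Put
$$\mathcal C=\{l:t_l\ne0\},\qquad L_D=\{v:a_l'v=0\text{ for }l\in D\setminus\mathcal C\}.$$
Call $\{i,j\}\subset\mathcal C$ a *like pair* if $t_it_j>0$. One exists, since distinct unit vectors are not positively proportional.

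Given a like pair, let $e\ne0$ be orthogonal to $a_l$ for $l\in D\setminus\{i,j\}$. Then $a_i'e$ and $a_j'e$ have opposite signs. Take $w_i=w_j=1$, take $w_l=0$ on the rest of $D$, and take the other $w_l$ large. After a small perturbation, $\mathcal P(w)$ is a simple polyhedron. It has an edge parallel to $e$, joining the vertices with bases $B_1=D\setminus\{j\}$ and $B_2=D\setminus\{i\}$.

We use the vertex formula of Brion and Lawrence (see Barvinok (2008, Chapter 8)). For a simple polyhedron, if the integral converges and no denominator vanishes,
$$\int_{\mathcal P(w)}e^{c'v}dv=\sum_BI_B,\qquad I_B=\frac{e^{c'v_B}\,|\det(e_{B,l})_{l\in B}|}{\prod_{l\in B}c'e_{B,l}} .$$
The sum runs over the bases $B$ of the vertices $v_B$, and $(e_{B,l})$ is the basis dual to $(a_l)_{l\in B}$. Locally in $w$, the set of bases is fixed and each $v_B$ is linear in $w$.

Put $m_B=\nabla_c\log|I_B|=v_B-\sum_le_{B,l}/c'e_{B,l}$. Put $\sigma_B=\xi'(\nabla^2_c\log|I_B|)b$, which does not depend on $w$. Differentiating the vertex formula in $c$ turns Lemma 7 into
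$$\sum_{B,B'}I_BI_{B'}\Big[\sigma_B-\kappa+\tfrac12\,\xi'(m_B-m_{B'})\;b'(m_B-m_{B'})\Big]=0$$
for $w$ in an open set.

A vertex is not the midpoint of two distinct vertices, and the midpoint of an edge is not the midpoint of any other pair of vertices. Hence, for generic $c$, each of the linear functions $2c'v_{B_1}$, $2c'v_{B_2}$ and $c'(v_{B_1}+v_{B_2})$ of $w$ is the exponent of only one unordered pair $\{B,B'\}$. Distinct exponentials are linearly independent over polynomials. It follows that $\sigma_{B_1}=\sigma_{B_2}=\kappa$, and then that
$$\xi'(m_{B_1}-m_{B_2})\equiv0\quad\text{or}\quad b'(m_{B_1}-m_{B_2})\equiv0 \tag{5}$$
as a function of $w$.

*Step 2.* Fix $\zeta$ not orthogonal to $L_D$. We show that $\zeta'(m_{B_1}-m_{B_2})\not\equiv0$ for generic $c$.

The vector $v_{B_1}-v_{B_2}$ is a nonconstant multiple of $e$, so identical vanishing requires $\zeta'e=0$. Suppose $\zeta'e=0$. For $l\in D\setminus\{i,j\}$ write $e_{B_1,l}=e_l$ and $e_{B_2,l}=e_l-s_le$. Here $s_l\ne0$ exactly when $l\in\mathcal C$. Then
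$$\zeta'(m_{B_1}-m_{B_2})=\sum_{l\in\mathcal C\setminus\{i,j\}}\zeta'e_l\Big(\frac1{c'(e_l-s_le)}-\frac1{c'e_l}\Big).$$
The denominators are pairwise nonproportional linear forms in $c$. Some $\zeta'e_l$ is nonzero, because $e$ and these $e_l$ span $L_D$. So the sum is a nonzero rational function of $c$.

*Step 3.* The matroid of $\mathcal A_0$, with $\xi$ and $b$ added as two further elements, is connected. Any two elements of a connected matroid lie in a common cocircuit (Oxley (2011, Chapter 4)). Thus some hyperplane spanned by points of $\mathcal A_0$ contains neither $\xi$ nor $b$.

At least two points of $\mathcal A_0$ lie off this hyperplane, since $\mathcal A_0$ is a single block. Let $D$ consist of two such points and a basis of the hyperplane taken from $\mathcal A_0$. Both points belong to $\mathcal C$, so the normal to the hyperplane lies in $L_D$. Hence neither $\xi$ nor $b$ is orthogonal to $L_D$.

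By Step 2 with $\zeta=b$, for generic $c$ the first alternative in (5) holds for every like pair. In particular, $\xi$ is orthogonal to the edge direction $e$ of every like pair.

The map $v\mapsto(t_la_l'v)_{l\in\mathcal C}$ identifies $L_D$ with the vectors whose coordinates sum to zero. It sends the direction of $\{i,j\}$ to a multiple of the difference of the $i$th and $j$th coordinate vectors. These directions therefore span a subspace of $L_D$ of codimension at most one. So, as a functional on $L_D$, $\xi$ is a nonzero multiple of some $\zeta_D$ determined by $D$ alone. Step 2 with $\zeta=\zeta_D$ contradicts the first alternative in (5) for generic $c$. □

## B Proofs of Theorems

**PROOF of Theorem 2:** Write $\varepsilon=b'X$ and $v_\phi=E[\phi\,\varepsilon X]=E[\phi\,\Sigma b]$. The pair $(v_\phi,Q_\phi)$ equals $E[\phi Y]$ for a finite vector $Y$ of conditional second and third moments.

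As $\phi$ ranges over bounded continuous functions of $Y$, these expectations fill the smallest subspace that almost surely contains $Y$. To see this, take $\phi=\arctan(\lambda'Y)$ for any $\lambda$ orthogonal to all of them. We may therefore restrict attention to such $\phi$, and the vectors $v_\phi$ fill $V$.

There are three cases. In each we choose a vector $\phi$ of weights, scaled so that $|\phi|\le1$, and a subspace $\mathcal W$.

(i) $r\ge3$. Choose $\phi_1,\phi_2,\phi_3$ with linearly independent $v_{\phi_l}$, and let $\mathcal W$ be their span.

(ii) $r=2$, $d\ge1$. Choose $\phi_1,\phi_2$ so that $v_{\phi_1},v_{\phi_2}$ span $V$. Choose $\phi_3$ and $\xi_0\in V^\perp$ with $Q_{\phi_3}(\xi_0)\ne0$. Let $\mathcal W=V+\mathbb R\xi_0$.

(iii) $r=1$, $d\ge3$. Choose a single $\phi$ and a three-dimensional $\mathcal W_0\subset V^\perp$ on which $Q_\phi$ is nonsingular. Adding a small constant to $\phi$ if necessary ensures $v_\phi\ne0$. Let $\mathcal W=V+\mathcal W_0$, with coordinates $(t,z)\in\mathbb R\times\mathbb R^3$.

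The correction will depend on $T$ only through its orthogonal projection on $\mathcal W$. From now on $T$, $u$ and $X$ denote these projections, while $\varepsilon$ is unchanged. Adding $\phi'h(T)$ to the estimator changes the risk by
$$\Delta(u)\le2\mathcal Lh(u)+E|h(u+X)|^2,\qquad \mathcal Lh(u)=E[\varepsilon\,\phi'h(u+X)]. \tag{6}$$
The operator $\mathcal L$ has the smooth Fourier multiplier $\psi(\xi)=E[\varepsilon\phi\, e^{i\xi'X}]$, and
$$\psi_l(\xi)=i\xi'v_{\phi_l}-\tfrac12Q_{\phi_l}(\xi)+O(|\xi|^3). \tag{7}$$

In cases (i) and (ii) let $\mathcal F=L^{8/7}$ and $\mathcal H=L^{16/7}$. In case (iii) let $\mathcal F=L^1_tL^{8/7}_z$ and $\mathcal H=L^2_tL^{16/7}_z$. Elements of $\mathcal H$ have as many components as $\phi$. In all cases Hölder's inequality gives
$$\|h'\tilde h\|_{\mathcal F}\le\|h\|_{\mathcal H}\|\tilde h\|_{\mathcal H}. \tag{8}$$
A subscript $U$ will denote the closed subspace of real functions whose Fourier transform is supported in $U$.

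**Lemma 8** *For some closed ball $U$ centered at zero, there is a bounded linear map $G:\mathcal F_U\to\mathcal H_U$ with $\mathcal LGF=F$.*

PROOF: It is enough to find a complex solution and take its real part.

*Cases (i) and (ii).* In case (i), (7) gives $|\psi(\xi)|\ge|\xi|/C$ near zero. In case (ii), write $\xi=\tau+\eta\xi_0$ with $\tau\in V$. The imaginary parts of $\psi_1,\psi_2$ and the real part of $\psi_3$ give $|\psi|\ge(|\tau|+\eta^2)/C$ near zero.

In both cases, for small $U$, we have $1/|\psi|\in L^s(U)$ for all $s<5/2$, and so for $s=16/7$. Define $\widehat{GF}=\bar\psi\hat F/|\psi|^2$. By the Hausdorff–Young inequality $\hat F\in L^8$, so Hölder's inequality gives $\widehat{GF}\in L^{16/9}$. A second use of Hausdorff–Young gives $GF\in L^{16/7}$, with the required bound.

*Case (iii).* Let $(\tau,\eta)$ be dual to $(t,z)$. We have $\psi(0)=0$ and $\partial_\tau\psi(0)\ne0$. For such a smooth complex function, the Malgrange preparation theorem (Hörmander (1990, Theorem 7.5.5)) gives a factorization
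$$\psi(\tau,\eta)=p(\tau,\eta)\,\big(i\tau+\rho(\eta)\big)$$
near zero, with $p$ and $\rho$ smooth and $p(0)\neq0$. By (7), $p(0)$ is real and
$$q(\eta):=\operatorname{Re}\rho(\eta)=-\frac{Q_\phi(\eta)}{2p(0)}+O(|\eta|^3).$$

Let $\zeta(\eta)$ be a real smooth cutoff, equal to one near zero and supported where the Hessian of $q$ is nonsingular. On its support, the set $\{q=0\}$ is Lebesgue null. We identify functions of $\eta$ with the corresponding Fourier multiplier operators on $\mathbb R^3$.

The Fourier transform of a smooth compactly supported measure on a hypersurface in $\mathbb R^4$ with nonzero Gaussian curvature decays with exponent $3/2$ (Stein (1993, Chapter VIII, §3)). Applied to the graph of $q$, this gives $\|\zeta^2e^{isq}\|_{L^1\to L^\infty}\le C\langle s\rangle^{-3/2}$, whatever the signature of the Hessian. Interpolating with the trivial $L^2$ bound,
$$\|\zeta^2e^{isq}\|_{L^m\to L^{m'}}\le C\langle s\rangle^{-3(1/m-1/2)},\qquad 1\le m\le2,\quad \tfrac1m+\tfrac1{m'}=1. \tag{9}$$

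We now use the duality argument of Tomas (1975) and Strichartz (1977). The operator $A_t=\zeta\,(1+t^2q^2)^{-1/2}$ is self-adjoint, and
$$A_t^2=\int\frac{e^{-|s/t|}}{2|t|}\,\zeta^2e^{isq}\,ds,\qquad \|A_t\|^2_{L^m\to L^2}=\|A_t\|^2_{L^2\to L^{m'}}=\|A_t^2\|_{L^m\to L^{m'}}.$$
The decay exponent in (9) is $9/8>1$ for $m=8/7$, and $3/16$ for $m=16/9$. Hence
$$\|A_t\|_{L^{8/7}\to L^2}\le C\langle t\rangle^{-1/2},\qquad\|A_t\|_{L^2\to L^{16/7}}\le C\langle t\rangle^{-3/32}.$$

Define
$$S(t)=\zeta^2\operatorname{sgn}(t)\,\mathbf 1\{tq>0\}\,e^{-t\rho}.$$
Then $S(t)=A_tB_tA_t$ for a multiplier $B_t$ with $|B_t|\le(1+t^2q^2)e^{-|tq|}\le C$. Therefore
$$\|S(t)\|_{L^{8/7}\to L^{16/7}}\le C\langle t\rangle^{-19/32},$$
which is square integrable in $t$.

Choose $U$ so small that, on a neighborhood of $U$, the factorization holds, $p\ne0$ and $\zeta=1$. For $F\in\mathcal F_U$ define $F_1$ by $\hat F_1=\hat F/p$. This is the convolution of $F$ with a fixed Schwartz function, so $\|F_1\|_{\mathcal F}\le C\|F\|_{\mathcal F}$ and $F_1\in L^1_tL^2_z\cap L^2$. Put
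$$GF(t)=\int S(t-t')F_1(t')\,dt'.$$
Minkowski's inequality gives $\|GF\|_{\mathcal H}\le C\|F\|_{\mathcal F}$.

It remains to verify the equation. When $q\ne0$,
$$\int e^{-i\tau t}S(t)\,dt=\frac{\zeta^2}{i\tau+\rho}.$$
Insert the factor $\mathbf 1\{|q|>1/j\}$ into $S(t)$, and call the resulting map $G_j$. Then $\widehat{G_jF}=\mathbf 1\{|q|>1/j\}\hat F/\psi$. By dominated convergence, $G_jF(t)\to GF(t)$ in $L^2_z$, boundedly in $t$. So $G_jF\to GF$ as tempered distributions. It follows that $\widehat{GF}$ is supported in $U$ and $\mathcal LGF=F$. □

We return to Theorem 2. Take a Schwartz function $\chi$ with $\hat\chi=1$ near $2U$. Any $h\in\mathcal H_U$ equals $h*\chi$, so it is bounded and smooth. The Fourier transform of $|h|^2$ is supported in $2U$. Consequently
$$E|h(u+X)|^2=(\chi_1*|h|^2)(u),\qquad \chi_1(y)=E\chi(y+X),\qquad|\chi_1(y)|\le C\langle y\rangle^{-5}.$$

Take a nonzero Schwartz function $\vartheta$ with Fourier transform supported in $U/2$. Let $\Phi$ be a large multiple of $|\vartheta|^2*\langle\cdot\rangle^{-5}$. Then $\Phi$ is comparable to $\langle\cdot\rangle^{-5}$, belongs to $L^1\cap\mathcal F_U$, and satisfies $\Phi\ge|\chi_1|$.

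By (8) and Lemma 8, for small $\epsilon>0$ the map
$$h\mapsto-\tfrac12\,G\big(\Phi*|h|^2+\epsilon\Phi\big)$$
is a contraction of a small closed ball of $\mathcal H_U$ into itself. At its fixed point, (6) gives
$$\Delta\le-\Phi*|h|^2-\epsilon\Phi+|\chi_1|*|h|^2\le-\epsilon\Phi<0 .$$
All the functions involved are continuous, so this holds at every $u$. □

For admissibility we use the method of Blyth (1951), with priors scaled parabolically as in Berger (1976b).

**Lemma 9** *Consider an experiment (2) that is continuous in total variation and has all moments finite, and let $\varepsilon=b'X$. Suppose that in some linear coordinates $X=(X_1,X_2,X_3)$, where $2\dim X_1+\dim X_2\le4$ and*
$$E[\varepsilon|X_3,\omega]=0,\qquad E[\varepsilon X_2|X_3,\omega]=0 .$$
*Then $b'T$ is admissible.*

PROOF: Suppose the risk of $b'T+h(T,\omega)$ is nowhere larger than that of $b'T$. Any randomization can be included in $\omega$. Fix $u_3$. Then $X_3$ is observed and can also be included in $\omega$, so we may take $X=(X_1,X_2)$.

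For $0<\epsilon\le1\le R$ put
$$\varrho(x)=(1+|x_1|^2+|x_2|^4)^{1/4},\qquad\pi=\varrho^{-\epsilon}(1+\varrho/R)^{-5},\qquad H=\varrho^{-2}\Big(\epsilon+\frac\varrho{R+\varrho}\Big).$$
The set $\{\varrho\le s\}$ has volume at most $Cs^4$, so $\pi$ is integrable.

Differentiation gives $|\nabla_1\varrho|+|\nabla_2^2\varrho|\le C/\varrho$ and $|\nabla_2\varrho|\le C$. Hence $|\nabla_1\pi|+|\nabla_2^2\pi|\le C\pi H$. Since $\varrho\ge1$ is Lipschitz, a shift by $y$ changes $\pi$ and $H$ by factors of at most $C\langle y\rangle^{C}$ in either direction. These constants do not depend on $\epsilon$ or $R$. Taylor's formula, to first order in $x_1$ and second order in $x_2$, now gives
$$|\pi(x-X)-\pi(x)+X_2'\nabla_2\pi(x)|\le C\pi(x)H(x)\langle X\rangle^C .$$

Let $M_0=E[\pi(x-X)|\omega]$ and $M_1=E[\varepsilon\,\pi(x-X)|\omega]$. Let $Y=E[\langle X\rangle^C|\omega]+E[\varepsilon^2|\omega]$ with $C$ large. The moment conditions give $|M_1|\le C\pi HY$, and Jensen's inequality gives $M_0\ge\pi/(CY)$.

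The risk comparison implies $E_uh^2\le4E\varepsilon^2$. We may therefore integrate it against $\pi$ to obtain $E\int(M_0h^2+2M_1h)\,dx\le0$. By the Cauchy–Schwarz inequality,
$$\int\pi(u)\,E_uh^2\,du=E\!\int M_0h^2\le4E\!\int\frac{M_1^2}{M_0}\le C\!\int\pi H^2\le C\sum_{j\ge0}2^{-j\epsilon}\big(\epsilon+\min(1,2^j/R)\big)^2 .$$
The last step sums over the shells $2^j\le\varrho<2^{j+1}$.

As $R\to\infty$, the right side tends to a limit that is at most $C\epsilon$. Let $\epsilon\to0$ and apply Fatou's lemma. We get $E_uh^2=0$ for almost every $(u_1,u_2)$. Since $u_3$ was arbitrary and $P_u(h\ne0)$ is continuous in $u$, we have $h=0$ almost surely under every $u$. □

**PROOF of Theorems 1 and 3:** Choose coordinates adapted to the blocks. In the relevant free blocks, scale them so that the errors are $Z_j-1$, with $Z_j$ standard exponential. These errors are independent of one another, of $\omega$ and of the other blocks. Their contribution to $\varepsilon$ is $\sum\beta_j(Z_j-1)$. Put
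$$r_0=K+\mathbf 1\{N\ge1\},\qquad d_0=(N^*-1)_+ .$$
The cases listed in Theorem 3 are exactly those with $2r_0+d_0\le4$.

*Admissibility.* Split the error vector as follows.

- $X_1$ contains the errors in the relevant overidentified blocks, and $\sum\beta_j(Z_j-1)$ if $N\ge1$.
- $X_3$ contains the errors in the irrelevant blocks, and $\sum(Z_j-1)$ if $N^*<N$.
- $X_2$ contains the combinations $\sum\xi_j(Z_j-1)$, where $\xi$ runs through a basis of $\beta^\perp$, or of $\{\beta,\mathbf 1\}^\perp$ if $N^*<N$.

Then $\dim X_1=r_0$ and $\dim X_2=d_0$. If $N^*=N$, the conditions of Lemma 9 follow from independence and $\beta'\xi=0$.

If $N^*<N$, we also use the fact that the $Z_j$ are exchangeable given their sum. The first conditional expectation in Lemma 9 is then a multiple of $\beta'\mathbf 1=0$. The second is a combination of $\beta'\xi=0$ and $(\beta'\mathbf 1)(\xi'\mathbf 1)=0$.

So Lemma 9 applies. Any minmax estimator has risk at most the constant risk of $b'T$, and the proof of the lemma shows that it equals $b'T$.

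*Inadmissibility.* The variable $\xi'\Sigma b$ is a sum of independent terms, one from each block. It vanishes almost surely only if each term is constant. Under Assumption 1, $V^\perp$ therefore consists of the $\xi$ that vanish on the relevant overidentified blocks and satisfy $\sum\beta_j\xi_j=0$. Thus $r=r_0$.

For such $\xi$, independence and $E(Z_j-1)^3=2$ give
$$Q_\phi(\xi)=2E[\phi]\sum_j\beta_j\xi_j^2 .$$
A vector of $\beta^\perp$ is in the radical of $\sum\beta_j\xi_j^2$ on $\beta^\perp$ exactly when $(\beta_j\xi_j)_j$ is proportional to $\beta$. This means that all $\xi_j$ are equal. A nonzero vector of that kind belongs to $\beta^\perp$ exactly when $\sum\beta_j=0$. Hence $d=d_0$, and Theorem 2 applies whenever $2r_0+d_0\ge5$.

Theorem 1 is the same argument with $K=0$ and no ancillary statistic. □

**PROOF of Theorem 5:** The coordinates are i.i.d. Given $\omega$, the error $X_j$ is uniform on a centered interval whose length $\ell_j$ has density $\ell e^{-\ell}$. Its conditional variance $s_j=\ell_j^2/12$ satisfies $E[1/s_j]=\infty$. The minmax bound is $k\bar s$, where $\bar s=Es_j$.

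For $\epsilon>0$ put
$$\phi_j=\frac{(s_j+\epsilon)^{-1}}{E(s_j+\epsilon)^{-1}}-1,\qquad \alpha=-E\phi_js_j,\qquad B=E\phi_j^2s_j,\qquad\nu=E\phi_j^2 .$$
Both $E(1+\phi_j)s_j$ and $E(1+\phi_j)^2s_j$ are at most $1/E(s_j+\epsilon)^{-1}$, which tends to zero with $\epsilon$. So $\alpha$ and $B$ tend to $\bar s$. Fix $\epsilon$ such that $\alpha>0$ and $\alpha^2/(B\bar s)>1-\eta/2$. The constants below do not depend on $k$ or $u$.

Define
$$D=\sum_j\phi_jT_j,\qquad R=\frac{|T|^2}k,\qquad \bar R=ER=\bar s+\frac{|u|^2}k,\qquad\Lambda(R)=\frac{\alpha}{B+\nu(R-\bar s)_+}.$$
Our estimator is $b'T+\Lambda(R)D$.

We have $E[\varepsilon D]=-k\alpha$ and $ED^2=kB+\nu|u|^2$. So with $\Lambda(\bar R)$ in place of $\Lambda(R)$, the risk would be exactly $k\bar s-k\alpha\Lambda(\bar R)$.

To bound the effect of the replacement, note that $1+\bar R\le C(1+R)(1+|X|^2/k)$. Hence
$$|\Lambda(R)-\Lambda(\bar R)|\le C\,\frac{|R-\bar R|\,(1+|X|^2/k)}{(1+\bar R)^2}.$$
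The Marcinkiewicz–Zygmund inequality gives $\|D\|_6\le C\sqrt{k(1+\bar R)}$ and $\|R-\bar R\|_6\le C\sqrt{(1+\bar R)/k}$. Also $\|1+|X|^2/k\|_6\le C$. By Hölder's inequality,
$$\|(\Lambda(R)-\Lambda(\bar R))D\|_2\le C/(1+\bar R).$$

The replacement therefore changes the risk by at most $C\sqrt k/(1+\bar R)$. Since $\Lambda(\bar R)$ is comparable to $1/(1+\bar R)$, the risk of our estimator is
$$k\bar s-k\alpha\Lambda(\bar R)\big(1+O(k^{-1/2})\big),$$
uniformly in $u$. For large $k$ this is below $k\bar s$ everywhere. At $u=0$ we have $\Lambda(\bar R)=\alpha/B$, so the risk is below $\eta k\bar s$. □
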